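# NEAR-OPTIMAL CERTIFICATION OF WHOLE CONFORMAL PREDICTION SETS AGAINST TRAINING AND CALIBRATION POISONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal prediction (CP) can be defended against data poisoning by voting over $m_1$ training splits and $m_2$ calibration splits. The resulting certificates protect one label at a time and often fail to protect the prediction set as a whole. We ask how often the whole set can be certified by *any* rule whose output stays between two such votes. Suppose the individual sets have average size at most $s$, and an adversary who knows the random seed rewrites $c_{tr}\ge2$ training splits and $c_{cal}\ge2$ calibration splits. For $m_1\ge\log s$, the optimal worst-case probability that certification fails is

$$\min\Big\{1,\ \frac{c_{tr}}{m_1}\,\widetilde\Theta(\sqrt{s})+\frac{c_{cal}}{m_2}\,\widetilde\Theta(\sqrt{\log s})\Big\},$$

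whatever the number of labels. One rule, `CommitteeCP`, attains both terms at once. It summarizes the calibration of the entire ensemble by a constant number of labels. By contrast, every rule that looks only at the final vote counts pays $s$ in place of $\sqrt s$. The results are information-theoretic, and the rule is not computationally efficient.

## 1 INTRODUCTION

Conformal prediction turns a classifier into a set-valued predictor with guaranteed coverage (Vovk et al., 2005). Its training data and its calibration data can both be poisoned. RPS (Scholten & Günnemann, 2025) and `JointCP` (Anonymous, 2027) limit the damage by partitioning the data and voting. `JointCP` builds one prediction set for each pair of a training split and a calibration split, then votes along each direction of this table.

A user acts on the entire prediction set, so one would like to certify that no label can be added to it or removed from it. The frequency of this event is called *robust reliability* (RobR). It is the weak point of both defenses. In Table 2 of Anonymous (2027), the RobR of `JointCP` falls from 51.7% to 0.03% as both budgets grow from one sample to six. That of RPS falls from 28.8% to 0.0%.

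This suggests a question: *given the same table of prediction sets, how large can RobR be?* Some constraint is needed, since always returning every label has perfect RobR. We require the output to lie between the `JointCP` sets for two fixed voting thresholds. It then has the coverage of the smaller set and at most the size of the larger one.

The two attacks pull the defender in opposite directions. Resisting training poisoning calls for averaging many models. But a poisoned calibration split touches every model, so each additional calibrated model gives it more influence. We resolve this by calibrating only $O(\log s)$ models and transferring the result to the others through a small committee of labels.

**(Theoretical guarantees).** *(i)* `CommitteeCP` pays nearly $\sqrt s$ per poisoned fraction of training splits and nearly $\sqrt{\log s}$ per poisoned fraction of calibration splits. *(ii)* No rule improves either factor by more than a polylogarithm of that factor. *(iii)* Any rule based on the final vote counts has worst-case RobR at most $(1+c_{tr}/m_1)^{-s}$. Our contributions are:

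- We pose the minimax problem for RobR under joint poisoning and determine its rate.
- We show that the calibration of any ensemble can be compressed to a constant number of labels, which lets one rule attain both rates.
- We show that vote counts discard information that is needed for optimal certification.

## 2 BACKGROUND AND PROBLEM SETUP

### 2.1 Conformal Prediction with Two-Level Voting

Fix a test input and a set $\mathbb Y$ of $K$ labels. An *input* $W=(a_1,\dots,a_{m_1};b_1,\dots,b_{m_2})$ lists the training splits $a_i$ and the calibration splits $b_k$. As in `JointCP`, the partition is fixed and training is deterministic. Any auxiliary randomness in the score is also fixed.

The model trained on $a_i$ orders the labels by their test scores. This gives a *ranking* $r_i:\mathbb Y\to[K]$, with ties broken in a fixed way. Calibration on $b_k$ selects a score threshold. The resulting set is therefore a *prefix* of the ranking:

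$$\mathbb C_{i,k}=\{y: r_i(y)\le|\mathbb C_{i,k}|\}.$$

Our upper bound uses no other property of CP. We call training splits *rows* and calibration splits *columns*. A *pipeline* specifies the possible splits and the maps $a_i\mapsto r_i$ and $(a_i,b_k)\mapsto\mathbb C_{i,k}$. The *average size* of $W$ is $\frac1{m_1m_2}\sum_{i,k}|\mathbb C_{i,k}|$.

Let $f_i(y)$ be the fraction of columns $k$ with $y\in\mathbb C_{i,k}$. For $q\in(0,1)$, define

$$v_y(q)=|\{i:f_i(y)\ge q\}|,\qquad \mathbb H_W(q)=\{y:v_y(q)\ge qm_1\}.\tag{1}$$

`JointCP` with aggregation parameter $\alpha$ returns $\mathbb H_W(1/\alpha)$.

Throughout, we fix $1<\alpha<\alpha'$ and write $p=1/\alpha$, $p'=1/\alpha'$ and $\eta=(p-p')/16$. Constants, denoted $C$ or hidden in $O(\cdot)$, depend only on $\alpha$ and $\alpha'$. We write $\log$ for the binary logarithm and $\log^*$ for the iterated logarithm. The notation $\widetilde\Theta(x)$ hides powers of $\log(2x)$.

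### 2.2 Threat Model

**Adversary.**

- **Knowledge.** It sees the data, the test input, the rule and the rule's random seed. The clean input does not depend on the seed.
- **Capability.** It replaces up to $c_{tr}$ rows and $c_{cal}$ columns. This includes arbitrary changes to $c_{tr}$ training samples and $c_{cal}$ calibration samples. The poisoned sets may have any size.
- **Objective.** It tries to change the prediction set in any way.

**Defender.** It chooses a seeded rule $A$ with two goals.

- **Faithfulness.** For every seed and every input, clean or poisoned,
$$\mathbb H_W(p)\subseteq A(W)\subseteq\mathbb H_W(p').\tag{2}$$
Thus every coverage guarantee for `JointCP` with parameter $\alpha$ also holds for $A$.
- **Robust reliability.** The following probability should be large:
$$\mathrm{RobR}(A,W)=\Pr_{\text{seed}}\big[A(W')=A(W)\text{ for every }W'\text{ the adversary can reach}\big].$$

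Averaged over test inputs, this is the expected fraction of certifiable prediction sets.

## 3 COMMITTEECP: CERTIFYING THE WHOLE PREDICTION SET

### 3.1 Overview

`CommitteeCP` is built from a *proposal mechanism* that reads a random sample of rows and columns and is differentially private in each of them. A stabilization step (Lemma 2) turns the proposal into a certified rule. If the proposal reads $N_1$ rows and $N_2$ columns, certification fails with probability $O(N_1c_{tr}/m_1+N_2c_{cal}/m_2)$. This step adapts ideas of Yu et al. (2027), and we claim no novelty for the principle.

The problem is to make $N_1$ and $N_2$ small together. Hiding a row among $s$ label votes takes about $\sqrt s$ rows. Calibrating all of them privately by composition would take about $s^{1/4}$ columns.

We avoid this cost with a compression result (Lemma 1). For any calibrated ensemble, a constant number of labels determines a function $\kappa(r,y)$ whose average over the models approximates the vote for every label $y$. The function reads only a model's ranking $r$. It can therefore be learned on a few calibrated models and then applied to models that have not been calibrated at all.

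### 3.2 CommitteeCP

The rule takes a size parameter $s\ge2$. Put

$$\Lambda=\sqrt{\min\{m_1,\log s\}}\cdot\log^*s,\qquad s'=\lceil s/(p'\eta)\rceil .$$

With sufficiently large constants, let

$$n_1=\Theta(\sqrt s\log s),\qquad d=\Theta(\log s),\qquad n_2=\Theta\big(\Lambda\log^{5/2}(2\Lambda)\big).$$

Assume $m_1\ge\log s$; the simpler remaining case is treated in Appendix B.1. Sample $n_1$ *screening* rows, $d$ *pilot* rows, $n_1$ *voting* rows and $n_2$ columns, all independently and uniformly with replacement.

**(1) Shortlist the labels.** For each label, count the screening rows that rank it in their top $s'$. Add Gaussian noise to the positive counts. Let $\mathbb L$ contain the labels whose noisy count is at least $p'n_1/2$. If $\mathbb L$ is empty or $|\mathbb L|>4s'/p'$, propose $\emptyset$. Otherwise restrict all rankings and sets to $\mathbb L$.

**(2) Calibrate the pilot rows.** For pilot row $l$, sort its set sizes on the sampled columns in decreasing order. Keep positions $\lceil(p'+2\eta)n_2\rceil$ through $\lfloor(p-2\eta)n_2\rfloor$. Privately select an integer between the smallest and largest retained values. Let $P_l$ be the prefix of that length.

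**(3) Select a committee.** Let $\mathcal K$ be the family in Lemma 1. Choose $\kappa\in\mathcal K$ by the exponential mechanism with loss

$$\max_{y\in\mathbb L}\Big|\frac1d\sum_{l=1}^d\big(\kappa(r_l,y)-\mathbf 1[y\in P_l]\big)\Big|,\tag{3}$$

where $r_1,\dots,r_d$ now denote the pilot rankings.

**(4) Vote.** For each $y\in\mathbb L$, sum $\kappa(r,y)$ over the rankings $r$ of the voting rows and add Gaussian noise. Propose the labels whose noisy sum is at least $n_1(p+p')/2$.

`CommitteeCP` is the rule that Lemma 2 builds from this proposal, with (2) defining the admissible outputs.

### 3.3 Reliability Guarantee

*Proofs are in Appendix B.*

#### 3.3.1 Achievable reliability

**Theorem 3.1 (Reliability under joint poisoning).** *For every pipeline, `CommitteeCP` is faithful. For every input $W$ of average size at most $s$ and all budgets,*

$$1-\mathrm{RobR}\ \le\ C\Big(\frac{c_{tr}}{m_1}\sqrt s\,\log s+\frac{c_{cal}}{m_2}\,\Lambda\log^{5/2}(2\Lambda)\Big).\tag{4}$$

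**Remark:** The rule does not need to know the budgets, and the bound does not involve $K$. No distributional assumption is made. If no size bound is available, one can take $s=K$.

#### 3.3.2 Limits on reliability

**Theorem 3.2 (Lower bound for all rules).** *Suppose $p-p'\le\min\{p,1-p\}/100$. For all integers $2\le s\le K$, all $m_1,m_2$ and all budgets, there is a pipeline with the following property. Every faithful rule has an input, with all sets of size at most $s$, on which*

$$1-\mathrm{RobR}\ \ge\ \frac1C\min\Big\{1,\ \frac{(c_{tr}-1)_+}{m_1}\sqrt s+\frac{(c_{cal}-1)_+}{m_2}\sqrt{\min\{m_1,\log s\}}\Big\}.\tag{5}$$

*The adversary needs to change only one sample in each attacked split.*

**Remark:** For $m_1\ge\log s$ and budgets of at least two, (4) and (5) give the rate in the abstract. They also show a cost of ensembling. With one model, the calibration factor is at most nearly $\log^*s$. With $\log s$ models, it is at least of order $\sqrt{\log s}$. So splitting the training data makes calibration poisoning harder to certify against, but further splitting beyond $\log s$ models adds almost nothing.

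Call a rule *count-based* if it depends on the input only through the counts $v_y(q)$ in (1). Examples include `JointCP` with random thresholds or with arbitrarily correlated noise added to its counts.

**Theorem 3.3 (Lower bound for count-based rules).** *Let $s\le K$ and $1\le c_{tr}\le\min\{p',1-p\}m_1$. There is a pipeline on which every faithful count-based rule has an input, with all sets of size at most $s$, satisfying*

$$\mathrm{RobR}\le(1+c_{tr}/m_1)^{-s}.$$

**Remark:** Take $c_{tr}=1$, $c_{cal}=0$ and $s=\lceil m_1^{3/2}\rceil$. Count-based rules have worst-case RobR at most $e^{-\Omega(\sqrt{m_1})}$. On the same inputs, `CommitteeCP` has RobR $1-O(m_1^{-1/4}\log m_1)$.

## 4 COMPARISON WITH JOINTCP AND RPS

*(i) Objective.* Both earlier works fix an aggregator and derive a certificate for it. We optimize over all faithful aggregators.

*(ii) Methodology.* Their certificates require a margin for every label. `CommitteeCP` maintains a single margin for the whole set. It also uses information that counts erase, such as which labels are supported by the same model.

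*(iii) Theory.* They measure RobR experimentally. We bound it in advance and prove a nearly matching converse. Table 1 gives the numbers of splits needed for worst-case RobR of $0.99$.

Table 1: Required numbers of splits, for budgets of at least two and $p,p'$ as in Theorem 3.2.

| Rule | Training splits | Calibration splits |
|---|---|---|
| Any count-based rule | $\Omega(c_{tr}\,s)$ | $\Omega(c_{cal}\sqrt{\log s})$ |
| Any rule | $\Omega(c_{tr}\sqrt s)$ | $\Omega(c_{cal}\sqrt{\log s})$ |
| `CommitteeCP` | $O(c_{tr}\sqrt s\log s)$ | $c_{cal}(\log s)^{1/2+o(1)}$ |

## 5 RELATED WORK

**Robust CP.** Whole-set reliability was introduced by Scholten & Günnemann (2025). The two-level table is that of Anonymous (2027). Both build on partition aggregation (Levine & Feizi, 2021). Papamichalis et al. (2026) use a shared seed to make CP agree across independent calibration samples. There the second sample is random, whereas ours is chosen after the seed is seen.

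**Poisoning and privacy.** Differential privacy limits how far poisoning can move an output distribution (Ma et al., 2019; Saxena et al., 2026). Chornomaz et al. (2025) show that, for classification error under targeted poisoning, a public seed can be as good as a private one. The closest work to our stabilization step is Yu et al. (2027), who characterize private learning by neighborhood growth. They control deletions chosen after the output is known and build random partitions that keep neighborhoods intact. Their datasets have one kind of record. The interaction between rows and columns, which is our subject, does not arise there.

**Techniques.** The committee in Lemma 1 comes from stable lotteries and approximately stable committees in social choice (Cheng et al., 2020; Jiang et al., 2020). The second half of that lemma is a standard potential argument, as in Trevisan et al. (2009). To our knowledge, their use to transfer calibration between models is new. Lemma 3 adapts fingerprinting (Bun et al., 2014; Dwork et al., 2015) to certified radii. The counting argument for Theorem 3.3 follows the injection of Mirzakhani & Vondrák (2015).

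## 6 CONCLUSION

Up to lower-order factors, certifying a whole prediction set costs $\sqrt s$ against training poisoning and $\sqrt{\log s}$ against calibration poisoning. The second cost is smaller because calibration chooses where to cut a ranking but cannot reorder it. One rule attains both costs, and no rule based on the final vote counts does.

## A PREREQUISITES

An algorithm $M$ is $(\varepsilon,\delta)$-*private in an argument* if $\Pr[M(S)\in E]\le e^\varepsilon\Pr[M(S')\in E]+\delta$ for all events $E$ and all $S,S'$ differing only in that argument. We use four known facts. The first three are in Dwork & Roth (2014).

- **Gaussian mechanism.** A vector of $\ell_2$-sensitivity $D$ can be released $(1,\delta)$-privately by adding independent Gaussian noise of standard deviation $O(D\sqrt{\log(2/\delta)})$.
- **Exponential mechanism.** For a loss of sensitivity $D$ on a finite set $\mathcal K$, there is a $(1,0)$-private selection whose loss exceeds the minimum by more than $\eta$ with probability at most $|\mathcal K|e^{-\eta/(2D)}$.
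- **Composition.** For every $\delta'>0$, running $d$ algorithms that are each $(\varepsilon,\delta)$-private is $\big(\varepsilon\sqrt{2d\ln(1/\delta')}+d\varepsilon(e^\varepsilon-1),\ d\delta+\delta'\big)$-private.
- **Interior points** (Cohen et al., 2023). Let $X$ be a finite ordered set, $L=1+\log^*|X|$ and $\varepsilon,\delta,\beta\in(0,1/2)$. Given $O(\varepsilon^{-1}L\log^2(L/(\beta\delta)))$ or more points of $X$, an $(\varepsilon,\delta)$-private algorithm returns a point between their minimum and maximum with probability at least $1-\beta$.

**Lemma 1 (Committee compression).** *There is $B=B(\eta)\ge1$ such that every finite nonempty label set $\mathbb L$ has a family $\mathcal K$ of at most $(2|\mathbb L|)^B$ functions $\kappa(r,y)\in[-B,B]$ with the following property. For any number of rankings $r_1,\dots,r_d$ of $\mathbb L$ and any prefixes $P_1,\dots,P_d$ of them, some $\kappa\in\mathcal K$ has loss (3) at most $2\eta$.*

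*Proof.* Put $u_l(y)=r_l(y)$ for $y\in P_l$ and $u_l(y)=0$ otherwise. For a tuple $Y$ of labels, put $u_l(Y)=\max_{y\in Y}u_l(y)$.

*Finding a committee.* Let $k=\lceil4/\eta\rceil$. If $y$ and the $k$ entries of $Y$ are drawn independently from a common distribution, symmetry gives $\Pr[u_l(y)>u_l(Y)]\le1/(k+1)$. By the minimax theorem, there is a distribution of $Y\in\mathbb L^k$ such that

$$\frac1d\sum_l\Pr_Y[u_l(y)>u_l(Y)]\le\eta/4\quad\text{for every }y.$$

Let $\mu_l$ be a median of $u_l(Y)$. If $u_l(y)>\mu_l$, the $l$-th probability above is at least $1/2$. So for each $y$, this happens for at most an $\eta/2$ fraction of the indices $l$.

Concatenate $\lceil\log(2/\eta)\rceil$ independent copies of $Y$ into a tuple $z=(z_1,\dots,z_q)$. For each $l$, we have $\Pr[u_l(z)<\mu_l]\le\eta/2$. Fix an outcome $z$ for which $u_l(z)<\mu_l$ holds for at most an $\eta/2$ fraction of the indices. Then for every $y$, at most an $\eta$ fraction of the indices have $u_l(y)>u_l(z)$.

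Let $P_l'=\{y:r_l(y)\le u_l(z)\}$. Since $P_l$ is a prefix, $P'_l\subseteq P_l$. Moreover, $y\in P_l\setminus P'_l$ exactly when $u_l(y)>u_l(z)$. Replacing each $P_l$ by $P'_l$ therefore changes every average vote by at most $\eta$.

*Encoding the shortened prefixes.* Define $x(r,y)=(\mathbf 1[r(y)\le r(z_j)])_{j\le q}$. Then $\mathbf 1[y\in P'_l]=e_l\cdot x(r_l,y)$, where $e_l$ is a standard basis vector or zero. Give $(\mathbb R^q)^d$ the inner product $\langle g,h\rangle=\frac1d\sum_lg_l\cdot h_l$. Put $e=(e_l)_l$ and $X(y)=(x(r_l,y))_l$, so that $\|e\|^2\le1$ and $\|X(y)\|^2\le q$.

Start with $h=0$. While some label $y_t$ and sign $\sigma_t$ satisfy $\sigma_t\langle e-h,X(y_t)\rangle>\eta$, add $(\eta/q)\sigma_tX(y_t)$ to $h$. Each step lowers $\|e-h\|^2$ by at least $2\eta^2/q-\eta^2/q$. The process therefore stops after $T\le q/\eta^2$ steps. Set

$$\kappa(r,y)=\frac\eta q\sum_{t\le T}\sigma_t\,x(r,y_t)\cdot x(r,y).$$

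The average of $\kappa(r_l,y)$ equals $\langle h,X(y)\rangle$. It is within $\eta$ of the average of $\mathbf 1[y\in P_l']$, so the loss is at most $2\eta$. Also $|\kappa|\le q/\eta$.

Finally, $\kappa$ is specified by $z$ and at most $q/\eta^2$ signed labels. Let $\mathcal K$ contain all functions with such a specification. ∎

The next lemma is a weighted form of the stabilization principle. It combines rejection sampling with a random radius, as in Calinescu et al. (2001).

Consider inputs $W=(W_i)_{i\in\mathbb I}$ with $\mathbb I$ finite, and a finite output set $\mathcal O$. Each input has a nonempty set of *admissible* outputs. Let $J=(J_1,\dots,J_n)$ be independent random indices, and define

$$\omega(T)=\sum_l\Pr[J_l\in T],\qquad \mathrm{dist}(W,W')=\omega(\{i:W_i\ne W'_i\}).$$

Call an output *safe for $W$* if it is admissible for every input within distance $1/20$ of $W$.

**Lemma 2 (Stabilization).** *Let $M$ be $(1,\delta_l)$-private in its $l$-th argument, with $\sum_l\delta_l\le1/10$. There is a seeded rule whose output is always admissible and which has the following property. If $M(W_J)$ is safe for $W$ with probability at least $3/4$, then for every $\Delta\ge0$ the rule is constant on the ball of radius $\Delta$ about $W$ with probability at least $1-160\Delta$.*

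*Proof.* Let $w_o(W,T)=\Pr[M(W_J)=o\text{ and }J\text{ avoids }T]$. This quantity is nonincreasing in $T$ and does not depend on the records in $T$. For $u\in(0,1)$, let $G_{o,u}(W)$ be the smaller of

$$\min\{\omega(T):w_o(W,T)<u\}$$

and the distance from $W$ to the inputs for which $o$ is inadmissible.

Both quantities are 1-Lipschitz in $W$. For the first, suppose $W$ and $W'$ differ on $T_0$. Then $w_o(W',T\cup T_0)=w_o(W,T\cup T_0)\le w_o(W,T)$, which gives the claim.

The seed is a sequence of independent *trials* $(o,u,\theta)$, each uniform on $\mathcal O\times(0,1)\times[1/40,1/20]$. The rule returns the $o$ of the first trial with $G_{o,u}(W)>\theta$. This output is admissible. If there is no such trial, the rule returns any admissible output.

We may assume $\Delta\le1/40$. Call a trial *live* if $G_{o,u}(W)>\theta-\Delta$. Call it *ambiguous* if it is live and $G_{o,u}(W)\le\theta+\Delta$. If the first live trial is not ambiguous, every input in the ball accepts it and rejects all earlier trials.

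A live trial has $G_{o,u}(W)>0$, and hence $u\le w_o(W,\emptyset)$. Since $\sum_ow_o(W,\emptyset)=1$ and $\theta$ has density $40$,

$$\Pr[\text{ambiguous}]\le80\Delta/|\mathcal O|.\tag{6}$$

To bound $\Pr[\text{live}]$ from below, write $\pi_o(J)=\Pr[M(W_J)=o\mid J]$. Let $J^{(l)}$ be $J$ with its $l$-th entry resampled, and put

$$R_o=\sum_l\mathbb E\big(\pi_o(J)-e\,\pi_o(J^{(l)})\big)_+ .$$

Privacy gives $\sum_oR_o\le1/10$. Since $J_l$ is independent of $J^{(l)}$, every $T$ satisfies

$$w_o(W,\emptyset)-w_o(W,T)\le\sum_l\mathbb E\big[\mathbf 1[J_l\in T]\,\pi_o(J)\big]\le e\,\omega(T)\,w_o(W,\emptyset)+R_o .$$

Consequently,

$$\sum_{o\text{ safe}}\ \min_{\omega(T)\le1/20}w_o(W,T)\ \ge\ \frac34-\frac e{20}-\frac1{10}\ >\ \frac12 .$$

A trial is live whenever $o$ is safe and $u$ is at most the corresponding minimum. Thus $\Pr[\text{live}]\ge1/(2|\mathcal O|)$. By (6), the first live trial is ambiguous with probability at most $160\Delta$. ∎

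**Lemma 3 (Fingerprinting the certified radius).** *Let $1\le t\le d$ and $c\ge2$. Let $A$ be a seeded rule on $(\{0,1\}^d)^n$ with finitely many outputs, and let $\hat z$ map outputs to $\{0,1\}^d$. Suppose that whenever all records of $D$ agree on a set $U$ of $d-t+1$ coordinates, $\hat z(A(D))$ differs from their common value in at most $|U|/8$ of these coordinates, for every seed. Then for some $D$, the probability that $A(D)$ can be changed by replacing at most $c$ records is at least*

$$\min\Big\{\frac12,\ \frac{(c-1)\sqrt t}{2\pi n}\Big\}.$$

*Proof.* We prove the bound for each fixed seed and a random $D$ whose law does not depend on the seed. Averaging then gives the lemma.

Choose a uniformly random $t$-subset $I\subseteq[d]$. Draw independent angles $\phi_j$, uniform on $[0,\pi/2]$ for $j\in I$ and uniform on $\{0,\pi/2\}$ otherwise. Given $\phi$, draw records $Z_1,\dots,Z_n$ whose bits are independent, with bit $j$ having mean $\sin^2\phi_j$.

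Let $\rho(D)$ be the largest integer radius of a Hamming ball about $D$ on which $A$ is constant. Put $g=\min\{\rho,c-1\}$ and $\beta=\Pr[\rho<c]$. Define

$$G_o(\phi)=\mathbb E_\phi\big[g\,\mathbf 1[A=o]\big],\qquad \Psi=\mathbb E\sum_o\sum_{j\in I}\Big(\frac\pi2\hat z_j(o)-\phi_j\Big)\partial_jG_o(\phi).$$

*Upper bound on $\Psi$.* The derivative in $\phi_j$ of a record's log-likelihood is $\xi_j(z)=2\cot\phi_j$ if $z_j=1$, and $\xi_j(z)=-2\tan\phi_j$ otherwise. These variables are independent, with mean $0$ and variance $4$. Hence

$$\psi_o(z)=\sum_{j\in I}\Big(\frac\pi2\hat z_j(o)-\phi_j\Big)\xi_j(z)$$

has mean zero and variance at most $\pi^2t$, so $\mathbb E_\phi(\psi_o)_+\le\pi\sqrt t/2$. Differentiating $G_o$ gives

$$\Psi=\sum_i\mathbb E\big[g(D)\,\psi_{A(D)}(Z_i)\big].$$

Condition on $I$, $\phi$ and all records except $Z_i$. Consider the datasets obtained by varying $Z_i$. If $g$ vanishes on all of them, the contribution is zero. Otherwise one of them has $\rho\ge1$, so $A$ has the same value $o$ on all of them. If $g$ is constant on them, the contribution is again zero.

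In the remaining case, $g$ takes two consecutive values, because $\rho$ is 1-Lipschitz. The contribution is then at most $\mathbb E_\phi(\psi_o)_+$. In this case one of the datasets has $\rho\le c-2$, so all of them have $\rho<c$. The case therefore has probability at most $\beta$, and

$$\Psi\le n\beta\pi\sqrt t/2.\tag{7}$$

*Lower bound on $\Psi$.* For $\varphi$ uniform on $[0,\pi/2]$ and $b\in\{0,1\}$, integration by parts gives

$$\mathbb E\big[(\tfrac\pi2b-\varphi)G'(\varphi)\big]=\mathbb E\,G(\varphi)-G\big(\tfrac\pi2(1-b)\big).$$

Apply this to each term of $\Psi$. The first terms sum to $t\,\mathbb Eg\ge t(c-1)(1-\beta)$.

To bound the boundary terms, modify the experiment. Pick $j$ uniformly from $I$, and replace $\phi_j$ by a uniformly random endpoint before drawing $D$. The boundary terms sum to at most $2t(c-1)$ times the probability that $\hat z_j(A(D))$ differs from the common value of bit $j$.

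In this experiment, all records agree on $U=([d]\setminus I)\cup\{j\}$. Given $U$ and $D$, the index $j$ is uniform in $U$. The probability in question is thus at most $1/8$, and

$$\Psi\ge t(c-1)(3/4-\beta).\tag{8}$$

If $\beta\le1/2$, then (7) and (8) give $\beta\ge(c-1)\sqrt t/(2\pi n)$. ∎

## B PROOFS

### B.1 Proof of Theorem 3.1

*Proof.* First suppose $m_1\ge\log s$. We check the hypotheses of Lemma 2. Each row has weight $(2n_1+d)/m_1$ and each column has weight $n_2/m_2$.

**Safe outputs.** Take $n_1,n_2\ge1/\eta$. Inputs $W,W'$ within distance $1/20$ then differ in at most an $\eta$ fraction of the rows and of the columns. In an unchanged row, $f_i(y)$ moves by at most $\eta$. Hence $\mathbb H_{W'}(q)\subseteq\mathbb H_W(q-\eta)$, and likewise with $W$ and $W'$ exchanged. So an output $o$ is safe whenever

$$\mathbb H_W(p-\eta)\subseteq o\subseteq\mathbb H_W(p'+\eta).\tag{9}$$

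**Privacy in the screening and voting rows.** The vectors in Steps 1 and 4 have $\ell_2$-sensitivity at most $\sqrt{2s'}$ and $2B\sqrt{|\mathbb L|}$, respectively. Both are $O(\sqrt s)$. Noise of standard deviation $O(\sqrt{s\log n_1})$ therefore gives $(1,1/(100n_1))$-privacy for a fixed set of coordinates. This handles the voting rows.

At most $O(n_1s)$ noise variables are drawn. If the constant in $n_1=\Theta(\sqrt s\log s)$ is large enough, Gaussian tail bounds give

$$\Pr\big[\text{some noise variable exceeds }n_1\min\{\eta,p'/4\}\text{ in absolute value}\big]\le\frac1{1000n_1}.\tag{10}$$

For Step 1 we use the usual argument for thresholded histograms (Korolova et al., 2009). Take two neighboring samples. A label with a positive count in only one of them has count one. If $n_1>4/p'$, such a label is shortlisted only on the event in (10). On the remaining labels, the step is a Gaussian mechanism. It is therefore $(1,\delta)$-private with

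$$\delta\le\frac1{100n_1}+\frac{1+e}{1000n_1}\le\frac1{50n_1}.$$

The later steps see the screening rows only through $\mathbb L$.

**Privacy in the pilot rows.** A pilot row affects only its own pair $(r_l,P_l)$. Changing that pair arbitrarily changes (3) by at most $(2B+1)/d$. Step 3 is thus $(1,0)$-private in the pair. This remains true after averaging over the randomness of Step 2.

**Privacy in the columns.** Replacing a column replaces at most one element of each multiset retained in Step 2. Give each multiset, in random order, to the interior point algorithm on $\{0,\dots,|\mathbb L|\}$, with

$$\varepsilon=\frac1{4\sqrt{d\ln(100n_2)}},\qquad\delta=\frac1{100dn_2},\qquad\beta=\frac1{100d}.$$

Each multiset has at least $11\eta n_2$ elements. The algorithm needs $O\big(\sqrt d\,\log^*s\cdot\log^{5/2}(dn_2\log^*s)\big)$, so our choice of $n_2$ suffices. Composition with $\delta'=1/(100n_2)$ gives $(1,1/(50n_2))$-privacy. No other step reads the columns.

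The additive privacy parameters of all arguments sum to at most $3/50$. None of the privacy arguments used the size assumption, so they also apply to poisoned inputs.

**Accuracy.** Now let $W$ have average size at most $s$. We use fewer than 25 events below, and each fails with probability at most $1/100$ when the constants are large. One of them is the complement of the event in (10).

*Step 1.* By Markov's inequality, all but an $\eta$ fraction of the rows satisfy $\sum_yf_i(y)\le s/\eta$. In such a row, the labels with $f_i(y)\ge p'$ form a prefix of length at most $s'$.

Call a label *frequent* if at least a $p'$ fraction of the rows rank it in their top $s'$. Every label of $\mathbb H_W(p-\eta)$ is frequent, since $p-2\eta\ge p'$. There are at most $s'/p'$ frequent labels. By Hoeffding's inequality, all of them have screening count at least $3p'n_1/4$, so all are shortlisted. Every shortlisted label has count at least $p'n_1/4$. Hence

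$$\mathbb H_W(p-\eta)\subseteq\mathbb L,\qquad|\mathbb L|\le4s'/p'.$$

If $\mathbb L$ is empty, the proposal $\emptyset$ satisfies (9). Otherwise condition on $\mathbb L$, which is independent of the remaining samples.

*Step 2.* Write $f_l$ for the column frequencies of pilot row $l$, and $\hat f_l$ for their values on the sampled columns. The sets in a row are nested, so the Dvoretzky–Kiefer–Wolfowitz inequality applies. It gives $|\hat f_l(y)-f_l(y)|\le\eta$ for all $l$ and $y$, except with probability $2de^{-2n_2\eta^2}$. No union bound over labels is needed.

If all interior point calls succeed, then for every $y\in\mathbb L$,

$$\hat f_l(y)\ge p-2\eta\ \Longrightarrow\ y\in P_l\ \Longrightarrow\ \hat f_l(y)\ge p'+2\eta .$$

It follows that

$$\mathbf 1[f_l(y)\ge p-\eta]\le\mathbf 1[y\in P_l]\le\mathbf 1[f_l(y)\ge p'+\eta].$$

Let $Q(y)=\frac1d\sum_l\mathbf 1[y\in P_l]$. Apply Hoeffding's inequality to the two outer indicators, with a union bound over $\mathbb L$. For all $y\in\mathbb L$, we obtain

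$$y\in\mathbb H_W(p-\eta)\Rightarrow Q(y)\ge p-2\eta,\qquad y\notin\mathbb H_W(p'+\eta)\Rightarrow Q(y)<p'+2\eta.\tag{11}$$

*Step 3.* By Lemma 1, the minimum loss is at most $2\eta$ and $\log|\mathcal K|=O(\log s)$. With the constant in $d$ large enough, the selected $\kappa$ has loss at most $3\eta$.

*Step 4.* There are $s^{O(1)}$ pairs $(\kappa,y)\in\mathcal K\times\mathbb L$. By Hoeffding's inequality, for all of them, the pilot average and the voting average of $\kappa(r,y)$ are each within $\eta$ of the average over all rows. The noise adds at most $\eta$ to the voting average. The noisy voting average is therefore within $6\eta$ of $Q(y)$.

The threshold is $(p+p')/2=p-8\eta=p'+8\eta$. By (11), the proposal satisfies (9).

Thus the proposal is safe with probability at least $3/4$. Lemma 2 with $\Delta=(2n_1+d)c_{tr}/m_1+n_2c_{cal}/m_2$ gives (4).

**The case $m_1<\log s$.** Here (4) is trivial unless $c_{tr}=0$. Treat the rows as fixed and apply Lemma 2 to the columns alone. Let $\mathbb L$ be the set of frequent labels. Run Step 2 on all $d=m_1$ rows, and propose $\{y\in\mathbb L:Q(y)\ge(p+p')/2\}$. The column privacy argument is unchanged. The implications (11) hold with no row sampling, so the proposal again satisfies (9). ∎

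### B.2 Proof of Theorem 3.2

*Proof.* It suffices to prove the two terms separately and use the pipeline for the larger one. We may assume that the corresponding budget is at least two.

**Training term.** Let each row be a subset $a_i$ of $s$ fixed labels, with $\mathbb C_{i,k}=a_i$ for all $k$. A faithful output contains every label present in all rows and omits every label present in none. Apply Lemma 3 with $d=t=s$ and $n=m_1$, taking $\hat z$ to be the indicator vector of the output.

**Calibration term.** Put $\lambda=\min\{p,1-p\}$ and

$$t=\big\lfloor\min\{\lambda m_1/50,\ (\log s)/20\}\big\rfloor .$$

If $t=0$ or $\lambda m_1<100$, then $\min\{m_1,\log s\}\le100/\lambda$. In that case let each column be one bit, which decides whether every row returns a fixed singleton or the empty set. Lemma 3 with both of its dimension parameters equal to one gives the bound.

Otherwise let $d=20t$ and $h=\lfloor\lambda m_1/(25t)\rfloor$, so that

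$$\lambda m_1/50\le th\le\lambda m_1/25 .$$

Identify $2^d\le s$ labels with $\{0,1\}^d$. No other label will appear in any set. A column is a vector $z\in\{0,1\}^d$. The rows are fixed as follows.

- For each $(j,b)\in[d]\times\{0,1\}$, there are $h$ rows that return $\{y:y_j=b\}$ if $z_j=b$, and $\emptyset$ otherwise.
- Another $\lceil pm_1\rceil-19th\ge0$ rows always return $\{0,1\}^d$.
- All remaining rows return $\emptyset$.

The first two groups use $\lceil pm_1\rceil+21th\le m_1$ rows. In each row the possible sets are nested, so they are prefixes of one ranking.

Suppose all columns agree on a set $U$ of $19t+1$ coordinates. A label that matches them on $U$ has $f_i(y)=1$ in at least $\lceil pm_1\rceil$ rows. Every faithful output is therefore nonempty.

Now take a label that differs from the columns in at least $2t$ coordinates of $U$. The number of rows with $f_i(y)>0$ is at most

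$$\lceil pm_1\rceil-19th+18th\ <\ pm_1+1-\lambda m_1/50\ \le\ p'm_1 .$$

The last inequality uses $p-p'\le\lambda/100$ and $\lambda m_1\ge100$. No faithful output contains such a label.

Let $\hat z(o)$ be the lexicographically first label of $o$, and define it arbitrarily for $o=\emptyset$. It makes fewer than $2t\le|U|/8$ errors on $U$. Lemma 3 with $n=m_2$ gives the calibration term, since $t=\Omega(\min\{m_1,\log s\})$.

**Realization by single samples.** Suppose each calibration split has $\bar n$ samples and the significance level is $\epsilon$. Let $q=\lfloor\epsilon(\bar n+1)\rfloor$. We assume $q\ge1$, since otherwise every CP set is all of $\mathbb Y$. A label is included exactly when its score is at most the $q$-th largest calibration score.

Let one sample in each training split encode its row $a$, and let the learner read that sample. Let one sample in each calibration split encode its column $b$. The model for $a$ scores each test label by its rank, and it scores the sample encoding $b$ by the required set size. Fill the rest of the calibration split with $q-1$ samples of score $K+1$ and $\bar n-q$ samples of score $-1$. This realizes the pipelines above, and replacing a row or column changes only one sample. ∎

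### B.3 Proof of Theorem 3.3

*Proof.* Use the pipeline $\mathbb C_{i,k}=a_i$ from Appendix B.2. The count vector $v\in\mathbb Z^s$ then does not depend on $q$. Write $c=c_{tr}$, $\ell=\lceil p'm_1\rceil$ and $u=\lceil pm_1\rceil$.

For each $v\in\{\ell-c,\dots,u-1\}^s$, choose an input with counts $v$ and at least $c$ empty rows. The assumption on $c$ makes this possible. By rewriting the empty rows, the adversary can reach $v+cx$ for every $x\in\{0,1\}^s$.

Fix a seed. Suppose the input for $v$ is certified, and let $o\in\{0,1\}^s$ be the indicator of its output. If $o_y=1$, faithfulness at $v$ gives $v_y\ge\ell$. If $o_y=0$, faithfulness at $v+c\mathbf 1$ gives $v_y+c\le u-1$. Hence

$$v-co\in\{\ell-c,\dots,u-c-1\}^s .$$

The map $v\mapsto v-co$ is injective on certified vectors. Indeed, if $v-co=v'-co'$, then the count vector $v+co'=v'+co$ is reachable from both inputs. This forces $o=o'$ and hence $v=v'$.

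So at most $(u-\ell)^s$ of the $(u-\ell+c)^s$ inputs are certified. Averaging over the seed and using $u-\ell\le m_1$ proves the theorem. ∎

## C LIMITATIONS

First, the stabilization step ranges over all label sets and all subsets of splits, so a direct implementation takes exponential time. The constants are also large and grow as $\alpha'$ approaches $\alpha$. We report no experiments and claim no improvement at practical scales such as $m_1=100$.

Second, the bounds leave a factor $\log s$ in the training term and at most a factor $O\big((\log\log s)^{5/2}\log^*s\big)$ in the calibration term, for large $s$. Theorem 3.2 says nothing about a budget of exactly one. Its calibration term requires the two voting thresholds to be close.

Finally, the lower bounds use worst-case learners and score functions, so a particular learner may allow better certificates. The rule also takes $s$ as a parameter. If the clean sets are larger than assumed, it remains faithful, but (4) is no longer guaranteed.
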